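# CONVERGENCE AND DIVERGENCE OF THE ITERATES OF SOME PROJECTED GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Daniel's projected gradient methods, with a fixed metric and with projection parameters bounded above and away from zero, on convex problems having a solution and a uniformly continuous gradient. When the step-length is tested against a forcing function $d$ with $d(t)/t$ nondecreasing, the iterates converge weakly on all such problems if and only if $\int_0^1 t\,dt/d(t)<\infty$. For backtracking and Lipschitz gradients, the same integral decides whether the worst-case error is $O(1/n)$. For minimization over the feasible segment we find a corresponding necessary and sufficient condition on the modulus of continuity of the gradient; for Hölder moduli it says that the exponent exceeds $1/3$. The counterexamples have the least possible dimensions, two and three respectively.

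## 1. Introduction

For a convex functional on a closed bounded convex subset of a Hilbert space, Daniel [6] proved that projected gradient directions yield a minimizing sequence under very weak demands. The gradient need only be uniformly continuous. The step may minimize over the feasible segment, or it may be tested against an arbitrary forcing function, as in Elkin's extension [8] of the rules of Armijo and Goldstein [1, 9].

Stronger conclusions are now known in special cases. For a *linear* forcing function the iterates themselves converge [5, 11], weakly in Hilbert space, and the error is $o(1/n)$ if the gradient is Lipschitz [14]. For exact searches with bounded step-lengths, Xiu, Wang and Kong [16] proved convergence of the iterates in $\mathbb R^k$ when the gradient is *Lipschitz*; their search follows the projection arc. With unrestricted exact searches the iterates can fail to converge [4, 10]. We shall determine how much of the generality of [6] is compatible with the stronger conclusions.

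Throughout, $C$ is a closed convex subset, not necessarily bounded, of a real Hilbert space. The functional $f$ is convex and Fréchet differentiable, its set $S$ of minimizers over $C$ is nonempty, and

$$\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)\quad\text{for }x,y\text{ in }C .$$

Here $\omega$ is a *modulus*, meaning a concave increasing bijection of $[0,\infty)$. Every uniformly continuous map on a convex set has one. The convex function $s=\omega^{-1}$ plays the part of the reverse modulus of continuity in [6, 8].

With $P_C$ the projection onto $C$, $x_0$ in $C$, and $0<a\le\alpha_n\le b$, the method is

$$x_n'=P_C(x_n-\alpha_n\nabla f(x_n)),\qquad p_n=x_n'-x_n,\qquad x_{n+1}=x_n+t_np_n .$$

Thus we keep the metric fixed, and we do not use the freedom in [6] to replace $x_{n+1}$ by another point of low value. We write

$$q_n=\langle-\nabla f(x_n),p_n\rangle,\qquad e_n=f(x_n)-\min_C f .$$

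Our forcing functions satisfy $d(0)=0$ and $0<d(t)\le t/2$ for $t>0$, and *we always assume that $d(t)/t$ is nondecreasing*. The test of decrease is

$$f(x_n)-f(x_n+tp_n)\ge t\,d(q_n).\tag{1.1}$$

The following rules are those of Theorem 3.1, Theorem 3.2 and Corollary 3.2 of [6].

**(R)** Take $t_n=1$ if this satisfies Equation 1.1. Otherwise take any $t_n$ in $(0,1)$ satisfying Equation 1.1 and $f(x_n)-f(x_{n+1})\le t_n(q_n-d(q_n))$.

**(B)** For a fixed $\theta$ in $(0,1)$, take the first of $1,\theta,\theta^2,\dots$ satisfying Equation 1.1.

**(M)** Take $t_n$ minimizing $f(x_n+tp_n)$ over $0\le t\le1$.

**Definition 1.1** A *weight* is a positive nonincreasing function $\psi$ on $(0,\infty)$. It is *doubling* if $\psi(t)\le A_0\psi(2t)$ for a constant $A_0$ and all $t$. For $n\ge1$ we set

$$K(n)=\int_0^1\min(n,\psi(t))\,dt .$$

The weight of rules (R) and (B) is $t/d(t)$, and that of rule (M) is $\sqrt t/s(\sqrt t)$.

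We shall prove that weak convergence of the iterates is guaranteed exactly when the weight of the rule is integrable on $(0,1)$. The squared distance to a given minimizer is always $O(K(n))$. Under rule (B) with a Lipschitz gradient, the error is $O(K(n)/n)$. For nonintegrable doubling weights, both orders are attained on unconstrained problems, the second by a functional depending on the number of steps.

## 2. Estimates valid for all three rules.

**Theorem 2.1:** Under each of the three rules, $q_n$, $p_n$ and $e_n$ tend to zero. If $\psi$ is the weight of the rule, then for $x^*$ in $S$ and $n\ge1$,

$$\|x_n-x^*\|^2+a\sum_{k<n}t_ke_k\le\|x_0-x^*\|^2+cK(n),\tag{2.1}$$

where $c$ depends only on $b$, $\omega$ and an upper bound for $e_0$. If $\int_0^1\psi<\infty$, then $x_n$ converges weakly to a point of $S$.

**Proof:** We begin with inequalities familiar from [6, 11, 14]. Write $g_n=\nabla f(x_n)$. The projection satisfies $\langle p_n+\alpha_ng_n,x_n'-x\rangle\le0$ for $x$ in $C$, that is,

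$$\|p_n\|^2+\langle p_n,x_n-x\rangle\le\alpha_n[q_n-\langle g_n,x_n-x\rangle].$$

Taking $x=x_n$ gives $\|p_n\|^2\le bq_n$. Taking $x=x^*$ and using $\langle g_n,x_n-x^*\rangle\ge e_n$ gives

$$\begin{aligned}\|x_{n+1}-x^*\|^2-\|x_n-x^*\|^2&\le2t_n\alpha_n[q_n-\langle g_n,x_n-x^*\rangle]\\&\le2t_n\alpha_n(q_n-e_n)\end{aligned}\tag{2.2}$$

and

$$e_n\le q_n+\|p_n\|\,\|x_n-x^*\|/a.\tag{2.3}$$

In particular, if $q_n=0$ then $x_n$ is in $S$ and the sequence is constant thereafter.

For $0\le t\le1$ we have

$$f(x_n+tp_n)\le f(x_n)-tq_n+t\|p_n\|\,\omega(t\|p_n\|).\tag{2.4}$$

For $q>0$ put

$$T(q)=\min\Big(1,\frac{s(v)}{2bv}\Big),\qquad v=\sqrt{q/(4b)}.$$

This function is positive, and it is nondecreasing because $s$ is convex. When $q=q_n$ we have $\|p_n\|\le2bv$, so Equation 2.4 yields

$$f(x_n)-f(x_n+tp_n)\ge tq_n/2\quad\text{for }0\le t\le T(q_n).\tag{2.5}$$

Hence $q_nT(q_n)\le2e_0$. Consequently $q_n$ and $e_n$ are at most $E=\max(1,2e_0/T(1))$, and $p_n$ is bounded.

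Under (M), Equation 2.5 gives $e_n-e_{n+1}\ge q_nT(q_n)/2$. Under (B) it gives $t_n\ge\theta T(q_n)$. Under (R), Equation 2.4 shows that either $t_n=1$ or $d(q_n)\le\|p_n\|\omega(t_n\|p_n\|)$. In each case, $e_n-e_{n+1}$ is bounded away from zero on any set of indices on which $q_n$ is. Therefore $q_n\to0$ and $p_n\to0$.

If $e_n$ had a positive limit, then $q_n<e_n$ for large $n$, and $x_n$ would be bounded by Equation 2.2. Equation 2.3 would then give a contradiction. Thus $e_n\to0$.

Now let $J$ be the set of $k$ with $q_k>e_k/2$. By Equation 2.2,

$$\|x_{k+1}-x^*\|^2+at_ke_k\le\|x_k-x^*\|^2+2b\,t_kq_k\,\mathbf 1_J(k).\tag{2.6}$$

Let $\hat\psi=\psi$ under (R) and (B), and $\hat\psi=2/T$ under (M). Then $\hat\psi$ is a weight, and

$$t_kq_k\le\hat\psi(q_k)(e_k-e_{k+1})\quad\text{for }k\text{ in }J.$$

Put $I_n=\int_0^E\min(n,\hat\psi)$, and consider $k<n$ in $J$. If $\hat\psi(q_k)>n$, then $nq_k\le I_n$, so these indices contribute at most $I_n$ to $\sum t_kq_k$. For each of the others,

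$$t_kq_k\le\min(n,\hat\psi(e_k/2))(e_k-e_{k+1})\le2\int_{e_{k+1}/2}^{e_k/2}\min(n,\hat\psi).$$

Therefore

$$\sum_{k<n,\ k\in J}t_kq_k\le3I_n.\tag{2.7}$$

By monotonicity, $\int_0^R\min(n,\psi)\le\max(1,R)K(n)$ for every $R>0$. Under (M) we also have $\hat\psi(q)\le2+4b\,\psi(q/(4b))$ and $K(n)\ge K(1)>0$. So in all cases $I_n$ is at most a constant times $K(n)$, and summing Equation 2.6 gives Equation 2.1.

If $\int_0^1\psi<\infty$, Equations 2.6 and 2.7 show that $\|x_n-x^*\|$ converges for every $x^*$ in $S$. All weak cluster points lie in $S$, because $e_n\to0$. For two of them, $x^*$ and $y^*$, the sequence $\langle x_n,x^*-y^*\rangle$ converges, which forces $x^*=y^*$ as in [12].

Q.E.D.

## 3. Construction of the examples.

In each example a transverse variable oscillates with a slowly decreasing amplitude $r_n$. A further coordinate $z_n$ drifts parallel to the set of minimizers, and its total travel is governed by $\sum r_n^2$. We prescribe the iterates, gradients and values, and then fit a functional to them.

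The first lemma is a variant of the convex interpolation theorems of [2, 15], proved by conjugation as in [15]. For data $(x_i,g_i,f_i)$ in $\mathbb R^k\times\mathbb R^k\times\mathbb R$, write

$$W_{ij}=f_i-f_j-\langle g_j,x_i-x_j\rangle .$$

**Lemma 3.1:** Let $\Theta$ be a differentiable convex function on $\mathbb R^k$ with

$$\langle\nabla\Theta(g)-\nabla\Theta(g'),g-g'\rangle\ge\|g-g'\|\,s(\|g-g'\|),\tag{3.1}$$

and let $D(g,g')=\Theta(g)-\Theta(g')-\langle\nabla\Theta(g'),g-g'\rangle$. Suppose that the $g_i$ are bounded and that $W_{ij}\ge D(g_j,g_i)$ for all $i,j$. Then there is a convex $f$ on $\mathbb R^k$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$. Its gradient has modulus $\omega$ and takes values in the closed convex hull $G$ of the $g_i$.

**Proof:** Define

$$\Lambda(g)=\sup_i\,[\langle g,x_i\rangle-f_i+D(g,g_i)]$$

on $G$, and $\Lambda=+\infty$ elsewhere. Then $\Lambda-\Theta$ is convex and lower semicontinuous, and by hypothesis $\Lambda(g_j)=\langle g_j,x_j\rangle-f_j$. Let

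$$f(x)=\max_{g\in G}\,[\langle g,x\rangle-\Lambda(g)].$$

The maximizer is unique because $\Theta$ is strictly convex. Hence $f$ is differentiable, and the maximizer is $\nabla f(x)$. At $x=x_j$ the bracket is at most $f_j-D(g,g_j)$ and equals $f_j$ at $g=g_j$. So $f$ fits the data.

If $g=\nabla f(x)$, then $x-\nabla\Theta(g)$ is a subgradient of $\Lambda-\Theta$ at $g$. Monotonicity of subgradients and Equation 3.1 now give $\|x-y\|\ge s(\|\nabla f(x)-\nabla f(y)\|)$.

Q.E.D.

We next choose the amplitudes.

**Lemma 3.2:** Let $\psi$ be a weight with $\int_0^1\psi=\infty$, and let $\Gamma\ge1$ and $0<\eta\le\frac14$. There are $r_0$ in $(0,\frac12]$ and a convex function $\mu$ on $[0,r_0]$, with $\mu(0)=0$, Lipschitz constant at most $\eta$, and

$$\mu(r)\ge\Gamma r/\psi(\Gamma r^2),\tag{3.2}$$

for which the following holds. Define

$$r_{n+1}=r_n-\mu(r_n),\qquad\lambda_n=\mu(r_n)/r_n,\qquad\sigma_n=1+\sum_{k<n}r_k^2 .$$

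Then $r_n$ decreases to zero, $\lambda_n$ is nonincreasing, $\sigma_n\to\infty$, and for some constant $A$,

$$r_n^2\le A\lambda_n\sigma_n.\tag{3.3}$$

Moreover we may require either one of the following:

1) $\lambda_n-r_n^2$ is nonnegative and nonincreasing;

2) provided $\psi$ is doubling, $\sigma_n\ge cK(n)$ for some $c>0$.

**Proof:** First consider

$$\mu(r)=2\Gamma\int_0^r\frac{dv}{\psi(4\Gamma v^2)} .$$

This function is convex, satisfies Equation 3.2, and is at most $2\Gamma r/\psi(4\Gamma r^2)$. Since $\psi(0+)=\infty$, its Lipschitz constant on $[0,r_0]$ is at most $\eta$ for small $r_0$. It follows that $r_n$ decreases to zero, that $\lambda_n$ is nonincreasing, and that

$$r_{k+1}\ge\tfrac34r_k,\qquad\mu(r_{k+1})\ge\tfrac34\mu(r_k).$$

With $v_k=4\Gamma r_k^2$ we obtain

$$\int_{v_{k+1}}^{v_k}\psi\le\psi(v_{k+1})\cdot16\Gamma r_k\,\mu(r_{k+1})\le32\Gamma^2r_k^2 .$$

Therefore

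$$K(n)\le nv_n+\int_{v_n}^{v_0}\psi+\psi(v_0)\le[4\Gamma+32\Gamma^2+\psi(v_0)]\,\sigma_n,$$

and in particular $\sigma_n\to\infty$.

For 2) only Equation 3.3 remains. Doubling gives $\mu(2r)\le2A_0^2\mu(r)$. If $2r_n<r_0$, let $i$ be the first index with $r_i\le2r_n$. Then $r_i\ge\frac32r_n$, so

$$r_n/2\le r_i-r_n\le n\mu(2r_n)\le2A_0^2n\lambda_nr_n .$$

Since $nr_n^2\le\sigma_n$, Equation 3.3 holds for these $n$ with $A=4A_0^2$. Enlarging $A$ covers the finitely many others.

For 1), apply the first paragraph to the weight $\tilde\psi\le\psi$ defined by $1/\tilde\psi(t)=1/\psi(t)+t$. This weight is not integrable on $(0,1)$. Indeed, if it were, then $t\tilde\psi(t)\le\int_0^t\tilde\psi\to0$, and so $\psi\le2\tilde\psi$ near zero. The change adds $\frac83\Gamma^2r^2$ to $\mu(r)/r$. This gives 1), and also Equation 3.3 with $A=1$.

Q.E.D.

Finally we choose the drift. Given a real sequence $z_n$, write

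$$h_n=z_{n+1}-z_n,\qquad u_n=\sum_{k\ge n}h_k^2,\qquad Z_{ij}=u_i-u_j+h_j(z_i-z_j).$$

We adjoin an index $*$, which will represent a minimizer, and set $r_*=z_*=h_*=u_*=0$.

**Lemma 3.3:** For the sequences of Lemma 3.2 there is a sequence $z_n$ with $u_0<\infty$ such that, for all $i,j$ including $*$,

$$|h_i-h_j|\le\eta|r_i^2-r_j^2|\le\eta|r_i-r_j|,\qquad Z_{ij}\ge-\eta(r_i-r_j)^2.\tag{3.4}$$

It may be taken to be *escaping*, meaning that $z_0=1$, $h_n>0$, and $\varepsilon\sigma_n\le z_n^2\le\sigma_n$ for some $\varepsilon>0$. In case 1) it may instead be taken to be *oscillating*, meaning that $|z_n|\le1$ and every point of $[-1,1]$ is a cluster point.

**Proof:** For integers $i<j$ we have

$$Z_{ij}=\sum_{k=i}^{j-1}h_k(h_k-h_j),\qquad Z_{ji}=\sum_{k=i}^{j-1}h_k(h_i-h_k).\tag{3.5}$$

Also $Z_{j*}=u_j\ge0$ and $Z_{*j}=-u_j-h_jz_j$.

For the escaping sequence take $\varepsilon=\eta/(1+A)$ and $z_n=(1-\varepsilon+\varepsilon\sigma_n)^{1/2}$. Then

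$$h_k=\frac{\varepsilon r_k^2}{z_k+z_{k+1}}$$

is positive and decreases to zero, so both sums in Equation 3.5 are nonnegative. By Equation 3.3,

$$h_k^2\le\varepsilon r_k^4/\sigma_k\le\varepsilon A(r_k^2-r_{k+1}^2).$$

Hence $u_j+h_jz_j\le\eta r_j^2$. Since $z_k\ge1$, we also have

$$h_k-h_{k+1}=\frac{\varepsilon(r_k^2-r_{k+1}^2)+h_k(h_k+h_{k+1})}{z_{k+1}+z_{k+2}}\le\eta(r_k^2-r_{k+1}^2).$$

Summing over $k$ completes the proof of Equation 3.4.

For the oscillating sequence take $\varepsilon=\eta/16$ and $z_n=\sin(\varepsilon\sigma_n)$. Its cluster set is $[-1,1]$, because $\sigma_n\to\infty$ with increments tending to zero. Let $i<j$. By 1),

$$r_j(\sigma_j-\sigma_i)\le\sum_{k=i}^{j-1}r_k^3\le r_i-r_j .$$

From $h_k=\int_0^{\varepsilon r_k^2}\cos(\varepsilon\sigma_k+v)\,dv$ we get $|h_k|\le\varepsilon r_k^2$ and

$$|h_i-h_j|\le\varepsilon(r_i^2-r_j^2)+\varepsilon^2r_j^2(\sigma_j-\sigma_i)\le2\varepsilon(r_i^2-r_j^2)\le4\varepsilon r_i(r_i-r_j).$$

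Equation 3.5 now gives

$$|Z_{ij}|\le4\varepsilon^2(r_i-r_j)\sum_{k=i}^{j-1}r_k^3\le4\varepsilon^2(r_i-r_j)^2 .$$

Further, $r_i|z_i-z_j|\le2(r_i-r_j)+\varepsilon r_j(\sigma_j-\sigma_i)\le3(r_i-r_j)$, so

$$|Z_{ij}+Z_{ji}|=|h_i-h_j|\,|z_i-z_j|\le12\varepsilon(r_i-r_j)^2 .$$

This proves Equation 3.4 for integer indices. For the index $*$, use $u_j\le\varepsilon^2r_j^2$ and $|h_jz_j|\le|h_j|\le\varepsilon r_j^2$.

Q.E.D.

## 4. Step-length using a forcing function.

In this section $\psi(t)=t/d(t)$.

**Theorem 4.1:** Let rule (R) or (B) be used. If

$$\int_0^1\frac{t}{d(t)}\,dt<\infty,\tag{4.1}$$

then $x_n$ converges weakly to a point of $S$.

Suppose that Equation 4.1 fails, let $L>2$, and take $\alpha_n=1$. Each of the following occurs, with $t_n=1$ for all $n$, for some $x_0$ and some convex $f$ on $\mathbb R^2$ having an $L$-Lipschitz gradient and a minimum at the origin.

i) $C$ is the closed disc of radius 2 about the origin, and the cluster points of $\{x_n\}$ fill a segment of length 2.

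ii) $C=\mathbb R^2$ and $\|x_n\|\to\infty$. If $\psi$ is doubling, one can have $\|x_n\|^2\ge cK(n)$ for some $c>0$ and all $n\ge1$.

**Proof:** The first assertion is contained in Theorem 2.1. For the others, choose $\eta$ in $(0,\frac14]$ so that

$$\frac{4+\eta^2}{2L}\le1-3\eta.\tag{4.2}$$

Apply Lemmas 3.2 and 3.3 with $\Gamma=5$. On $[-r_0,r_0]$ let

$$F(y)=y^2-\int_0^{|y|}\mu(v)\,dv .$$

The difference quotients of $F'$ lie in $[2-\eta,2]$. For $y_n=(-1)^nr_n$ we have $F'(y_n)=y_n-y_{n+1}$. Define

$$x_n=(y_n,z_n),\qquad g_n=x_n-x_{n+1}=(F'(y_n),-h_n),\qquad f_n=F(y_n)+u_n,$$

and let all the data with index $*$ vanish. Since $|r_i-r_j|\le|y_i-y_j|$, Equation 3.4 gives

$$\begin{aligned}W_{ij}&\ge(1-\eta/2)(y_i-y_j)^2+Z_{ij}\ge(1-2\eta)(y_i-y_j)^2,\\ \|g_i-g_j\|^2&\le(4+\eta^2)(y_i-y_j)^2 .\end{aligned}\tag{4.3}$$

By Equation 4.2, Lemma 3.1 applies with $\omega(r)=Lr$ and $\Theta(g)=\|g\|^2/(2L)$. The resulting $f$ has minimum value zero at the origin.

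It remains to check that the unit step is accepted. We have $q_n=\|g_n\|^2\le5r_n^2$, and by Equation 3.2,

$$f_n-f_{n+1}\ge(1-\eta/2)(r_n^2-r_{n+1}^2)\ge r_n\mu(r_n)\ge d(5r_n^2)\ge d(q_n).$$

Thus both rules generate $\{x_n\}$ whenever $C$ contains this sequence. The oscillating choice of $z_n$ gives i). The escaping choice gives ii), with case 2) of Lemma 3.2 used when $\psi$ is doubling.

Q.E.D.

**Remark.** The condition $L>2$ cannot be weakened. If $f$ is convex with a 2-Lipschitz gradient on the whole space, then $x\mapsto P_C(x-\nabla f(x))$ is nonexpansive [3]. With $\alpha_n=1$, the distance to each minimizer is then nonincreasing, and weak convergence follows for every $d$.

The drift away from a minimizer can also be converted into a loss of accuracy.

**Theorem 4.2:** Let rule (B) be used, and let $\nabla f$ be $L$-Lipschitz on $C$. Then

$$e_n\le c\,K(n)/n,$$

where $c$ depends only on $a,b,\theta,L$ and upper bounds for $e_0$ and $\|x_0-x^*\|$.

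Conversely, suppose that Equation 4.1 fails, let $L>2$, and take $\alpha_n=1$ and $C=\mathbb R^2$. For each $N\ge1$ there is a convex functional, with an $L$-Lipschitz gradient and a minimum at the origin, for which

$$e_N\ge\rho_N/N .$$

Here $x_0$ and $e_0$ are independent of $N$, and $\rho_N\to\infty$. If $\psi$ is doubling, one can take $\rho_N$ to be a positive constant times $K(N)$.

**Proof:** With $\omega(r)=Lr$, Equation 2.5 gives $t_k\ge\theta\min(1,1/(2bL))$. The upper bound follows from Equation 2.1, since $e_k$ is nonincreasing and $K(n)\ge1$.

For the lower bound, take the escaping data of the preceding proof. We shall cut them off and attach a nearly linear piece, of the kind which is extremal for short fixed steps [7].

Put $c_1=r_0^2/2\le\frac18$, and let $m$ be the largest index in $\{0,\dots,N\}$ with $r_m^2\ge c_1\sigma_N/N$. The index 0 qualifies, because $\sigma_N\le2N$. We have

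$$\sigma_N\le\sigma_{m+1}+c_1\sigma_N,\qquad\sigma_{m+1}\le\tfrac54\sigma_m,$$

so $\sigma_m\ge\sigma_N/2$. Set $\beta=\eta c_1z_m/N$. Then for $j\le m$,

$$\beta\le\beta z_j\le\eta c_1\sigma_N/N\le\eta r_j^2 .$$

Retain only the indices $0,\dots,m,*$, and add an index $\circ$ with

$$x_\circ=g_\circ=(0,\beta),\qquad f_\circ=\beta^2/2 .$$

We have $W_{*\circ}=W_{\circ*}=\beta^2/2\ge\beta^2/(2L)$. For $j\le m$, Equations 3.4 and 4.3 give

$$\begin{aligned}W_{j\circ}&=W_{j*}-\beta z_j+\beta^2/2\ge(1-3\eta)r_j^2,\\W_{\circ j}&=W_{*j}+\beta h_j+\beta^2/2\ge(1-2\eta)r_j^2,\\\|g_j-g_\circ\|^2&\le4r_j^2+4\eta^2r_j^4\le(4+\eta^2)r_j^2 .\end{aligned}$$

So Lemma 3.1 applies again. The new functional has $\partial f/\partial z\le\beta$ everywhere, since this holds for each prescribed gradient. By convexity at $x_\circ$, it also satisfies $f(y,z)\ge\beta z-\beta^2/2$.

The iterates $x_0,\dots,x_m$ are unchanged. Each later step lowers the second coordinate by at most $\beta$, whatever $t_n\le1$ is chosen. Therefore

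$$e_N\ge\beta\Big(z_m-N\beta-\frac\beta2\Big)\ge\frac{\beta z_m}2\ge\frac{\eta c_1\varepsilon}4\cdot\frac{\sigma_N}N .$$

Lemma 3.2 supplies the stated growth of $\sigma_N$.

Q.E.D.

**Corollary 4.1:** For rule (B) and Lipschitz gradients, a bound $e_n\le c/n$, with $c$ depending only on $d$ and the quantities listed in Theorem 4.2, holds for all problems if and only if Equation 4.1 holds.

**Remark.** For $d(t)=\frac12\min(t,t^\kappa)$ the results are as follows. The last column refers to rule (B) and Lipschitz gradients. The orders in the last two rows are attained.

| Exponent | Weak convergence guaranteed | $\Vert x_n-x^*\Vert^2$ | $e_n$ |
|---|---|---|---|
| $1\le\kappa<2$ | yes | $O(1)$ | $O(1/n)$ |
| $\kappa=2$ | no | $O(\log n)$ | $O((\log n)/n)$ |
| $\kappa>2$ | no | $O(n^{(\kappa-2)/(\kappa-1)})$ | $O(n^{-1/(\kappa-1)})$ |

## 5. Step-length by minimization.

The preceding examples overshoot the minimum along the segment, which rule (M) never does. We therefore let the transverse variable turn through right angles. Such turns also occur in the example of [4], but here the step-lengths are bounded and the divergence comes from the drift.

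In this section $\psi(t)=\sqrt t/s(\sqrt t)$, so that $\int_0^1\psi=2\int_0^1t^2\,dt/s(t)$.

**Theorem 5.1:** Let rule (M) be used. If

$$\int_0^1\frac{t^2}{s(t)}\,dt<\infty,\tag{5.1}$$

then $x_n$ converges weakly to a point of $S$.

Suppose that Equation 5.1 fails, and take $\alpha_n=1$. Each of the following occurs for some $x_0$ and some convex $f$ on $\mathbb R^3$ having a gradient of modulus $\omega$ and a minimum at the origin. In both examples, $t_n=1$ is the unique minimizing step for every $n$.

i) $C$ is the closed ball of radius 2 about the origin, and the cluster points of $\{x_n\}$ fill a segment of length 2.

ii) $C=\mathbb R^3$ and $\|x_n\|\to\infty$. If $\psi$ is doubling, one can have $\|x_n\|^2\ge cK(n)$ for some $c>0$ and all $n\ge1$.

**Proof:** The first assertion is contained in Theorem 2.1. For the others we shall use Lemma 3.1 with

$$\Theta(g)=\int_0^{\|g\|}s(2v)\,dv .$$

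Thus $\nabla\Theta(g)=\phi(\|g\|)g$, where $\phi(v)=s(2v)/v$ is nondecreasing and we put $\phi(0)=0$.

Let $v=\|g\|$ and $v'=\|g'\|$, with $v'\le v\le R$. Then

$$\begin{aligned}\langle\nabla\Theta(g)-\nabla\Theta(g'),g-g'\rangle&=[s(2v)-s(2v')](v-v')+[\phi(v)+\phi(v')](vv'-\langle g,g'\rangle),\\\|g-g'\|^2&=(v-v')^2+2(vv'-\langle g,g'\rangle).\end{aligned}$$

By convexity, the slope of $s(2\,\cdot)$ between $v'$ and $v$ lies between $\phi(v)$ and $s(4R)/R$. Hence for $g\ne g'$ the ratio of the two displayed quantities lies between $\phi(v)/2$ and $s(4R)/R$. The lower bound gives Equation 3.1, since $v\ge\|g-g'\|/2$. The first displayed quantity equals $D(g,g')+D(g',g)$, so the upper bound gives

$$D(g,g')\le\frac{s(4R)}R\|g-g'\|^2\quad\text{for }\|g\|,\|g'\|\le R.\tag{5.2}$$

Apply Lemmas 3.2 and 3.3 with $\Gamma=256$ and $\eta=\frac14$. Let $y_n=r_n(\cos\frac{n\pi}2,\sin\frac{n\pi}2)$, and define

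$$x_n=(y_n,z_n),\qquad g_n=x_n-x_{n+1},\qquad f_n=\tfrac12r_n^2+u_n .$$

The data with index $*$ vanish. For integers $i,j$,

$$W_{ij}=\tfrac12(r_i^2+r_j^2)-\langle y_j-y_{j+1},y_i\rangle+Z_{ij}.$$

The inner product equals $r_ir_j$, $-r_ir_{j+1}$, $-r_ir_j$ or $r_ir_{j+1}$ according as $i-j$ is congruent to $0,1,2$ or $3$ modulo 4. If one index is $*$, the formula holds with the inner product omitted.

Call a pair of indices *aligned* if they are congruent modulo 4 or one of them is $*$. By Equation 3.4,

$$\begin{aligned}W_{ij}&\ge\tfrac14(r_i-r_j)^2&&\text{for all pairs},\\W_{ij}&\ge r_i\,\mu(r_j)&&\text{for pairs that are not aligned}.\end{aligned}\tag{5.3}$$

For aligned pairs $\|g_i-g_j\|^2\le3(r_i-r_j)^2$, because $r-\mu(r)$ is 1-Lipschitz. In particular $\|g_i\|\le2r_i$. For $i\ne j$ put $r=\max(r_i,r_j)$. Equation 5.2 with $R=2r$ gives

$$D(g_j,g_i)\le\frac{4\|g_i-g_j\|^2}{\psi(64r^2)} .$$

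Moreover $\psi(64r^2)\ge1024$, by Equation 3.2 and $\mu(r_0)\le r_0/4$.

If the pair is aligned, or if $\min(r_i,r_j)\le r/2$, then $\|g_i-g_j\|\le6|r_i-r_j|$. In these cases $D(g_j,g_i)\le\frac14(r_i-r_j)^2$. In the remaining case $\|g_i-g_j\|\le4r$, and Equation 3.2 gives

$$D(g_j,g_i)\le\frac{64r^2}{\psi(64r^2)}\le\frac{256\,r_ir_j}{\psi(256r_j^2)}\le r_i\,\mu(r_j).$$

By Equation 5.3, Lemma 3.1 supplies a functional $f$ fitting the data.

The derivative of $f(x_n-tg_n)$ at $t=1$ is $-\langle g_n,g_{n+1}\rangle$, and

$$\langle g_n,g_{n+1}\rangle=r_nr_{n+2}-r_{n+1}^2+h_nh_{n+1}=r_nr_{n+1}(\lambda_n-\lambda_{n+1})+h_nh_{n+1}.$$

This is positive for the escaping sequence. For the oscillating sequence, property 1) of Lemma 3.2 makes the first term on the right at least $\frac34(r_n^2-r_{n+1}^2)^2$, while

$$h_nh_{n+1}\ge-\tfrac14(h_n-h_{n+1})^2\ge-\tfrac1{64}(r_n^2-r_{n+1}^2)^2 .$$

So it is positive in this case too. By convexity, $f(x_n-tg_n)$ is strictly decreasing on $[0,1]$, and rule (M) must take $t_n=1$. The two choices of $z_n$ give i) and ii).

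Q.E.D.

**Corollary 5.1:** For gradients that are Hölder continuous with exponent $\nu$ in $(0,1]$, rule (M) guarantees weak convergence of the iterates if and only if $\nu>\frac13$. The squared distance to a given minimizer is $O(\log n)$ for $\nu=\frac13$ and $O(n^{(1-3\nu)/(1-\nu)})$ for $\nu<\frac13$. These orders are attained in $\mathbb R^3$.

**Proof:** Here $\psi(t)$ is a constant multiple of $t^{-(1-\nu)/(2\nu)}$, which is doubling. Apply Theorems 2.1 and 5.1.

Q.E.D.

We show finally that the dimensions in Theorems 4.1 and 5.1 cannot be lowered.

**Proposition 5.1:** Under the assumptions of Section 1, and for every $d$ and $\omega$, the iterates converge in $\mathbb R$ under all three rules, and in $\mathbb R^2$ under rule (M).

**Proof:** We may assume that no $x_n$ lies in $S$. By Theorem 2.1, $p_n\to0$ and all cluster points lie in $S$. The nonempty sublevel sets of a closed convex function have a common recession cone [13, Theorem 8.7]. Hence, along any subsequence with $\|x_n\|\to\infty$, every cluster point of $x_n/\|x_n\|$ is a recession direction of $S$. This settles the case in which $S$ is a point.

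Suppose that $S$ contains a ball with center $x^*$ and radius $\rho$. Convexity gives $\langle g_n,x_n-x^*\rangle\ge\rho\|g_n\|$, where $g_n=\nabla f(x_n)$. For large $n$ we have $q_n\le\rho\|g_n\|/2$. Since $\|p_n\|\le\alpha_n\|g_n\|$, Equation 2.2 then gives

$$\rho\|x_{n+1}-x_n\|\le\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2 ,$$

and the sequence converges. These two cases cover $\mathbb R$.

There remains rule (M) in $\mathbb R^2$ with $S=\{0\}\times I$, for a nondegenerate interval $I$. Write $x_n=(y_n,z_n)$ and $x_n'=(y_n',z_n')$. We claim that if $I$ contains the intervals of radius $\rho$ about $z_n$ and $z_n'$, then

$$\rho|z_{n+1}-z_n|\le y_n^2-y_{n+1}^2.\tag{5.4}$$

By symmetry suppose $y_n>0$. Then $y_n'>0$, since otherwise the segment would meet $S$ and $x_{n+1}$ would lie in $S$. Write $-p_n=v+w$ with $v=\alpha_ng_n$. For every $x^*$ in $S$, convexity and the projection inequality give

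$$\langle v,x_n-x^*\rangle\ge0,\qquad\langle w,x_n'-x^*\rangle\ge0 .$$

Taking $x^*=(0,z_n\pm\rho)$ in the first and $x^*=(0,z_n'\pm\rho)$ in the second, we find

$$\rho|v_2|\le y_nv_1,\qquad\rho|w_2|\le y_n'w_1 .$$

Thus $v_1,w_1\ge0$, so $y_n'\le y_n$ and $\rho|z_n'-z_n|\le y_n(y_n-y_n')$. Multiplication by $t_n$ proves the claim.

Suppose that $\liminf z_n<\limsup z_n$. Since the increments tend to zero, every $\zeta$ strictly between these limits is a cluster point of $z_n$. By the remark on recession directions, $y_n$ is bounded along any subsequence on which $z_n$ is bounded. Hence $(0,\zeta)$ is a cluster point of $x_n$, and $\zeta$ is in $I$.

Choose $\zeta$ and $\rho$ so that $[\zeta-3\rho,\zeta+3\rho]$ lies strictly between the two limits. Choose $N$ so that $\|p_n\|\le\rho$ for $n\ge N$ and

$$|z_N-\zeta|+y_N^2/\rho\le\rho .$$

By Equation 5.4 and induction, this inequality persists for all $n\ge N$, a contradiction. So $z_n$ has a limit, possibly infinite.

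If the limit were infinite, $I$ would be unbounded in that direction. Equation 5.4 would then hold with $\rho=1$ for all large $n$, giving $\sum|z_{n+1}-z_n|<\infty$, again a contradiction. Hence the limit is finite and $y_n\to0$.

Q.E.D.

**Remark.** Exact searches whose step-lengths stay below some $b$ are instances of rule (M) with $\alpha_n=b$. Proposition 5.1 therefore shows that the step-lengths in the planar example of [4] must be unbounded.
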